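# A Short Proof of the Regret Bound for Query Pricing with Time-discounting Valuations, via a Replacement Mechanism

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data broker prices $T$ queries whose valuations are linear in $n$ features and decay by an unknown non-increasing factor. Fu et al. state a regret bound for their mechanism Pride whose leading term is $T/K$, where $K$ is a resolution parameter. We give a short proof of this bound for a different mechanism, Nudge. If the features have norm at most $S$ and the market value vector has norm at most $R$, the regret of Nudge is at most $RS(3K^2+2T/K)$ in every dimension. The proof telescopes one quadratic potential and uses no outside result. The change of mechanism is necessary. We give two-dimensional instances on which Pride loses about $T/20$ however large $K$ is. Thus, with a constant independent of $K$, the stated bound is false for Pride itself.**

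***Index Terms*—data pricing, online pricing, regret analysis, projected gradient**

## I. Introduction

Data lose value as they age. Consider a broker who sells queries over a table of rental listings. Each buyer submits a query, sees a price, and either pays or leaves. From these decisions alone, the broker has to learn what each query is worth while the table goes out of date.

Fu et al. [1] formalize this problem and propose the mechanism Pride. It multiplies a price computed from an ellipsoid by one of $K+1$ discount factors, which is selected by a bandit algorithm called Biased-TS. Their main theorem [1, Corollary 2] states that the worst-case regret of Pride is $O(B)$, where

$$B=\Big(1-\frac1K\Big)n^2\ln\frac Tn+K^3\sqrt{T\ln T}+K e^{4\sqrt{\ln T}}+\frac TK. \tag{1}$$

A proof of such a bound faces two challenges. First, the loss is *discontinuous*: a price that is slightly too low costs little, while one that is slightly too high loses the sale. Second, the target *moves*, so answers collected at different times describe different value vectors.

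The theorem has two readings. If the hidden constant may depend on $K$, it holds for every mechanism with non-negative prices, since the regret is always at most $RST=RSK\cdot(T/K)$. The meaningful reading has a constant independent of $n$, $K$ and $T$. **Under that reading we do not prove the theorem for Pride, because it is false. We prove the full bound, in the same model and with the same feedback, for a simpler mechanism.** Our contributions are the following.

- For bounded features and market value, and any non-increasing discount in $[0,1]$, we prove that Nudge has regret at most $RS(3K^2+2T/K)$ (Theorem 1). This gives the bound (1) for every $K$, and regret $O(RS\,T^{2/3})$ for a suitable $K$ (Corollary 1).
- We show that Pride has linear regret in dimension two, for all large $K$ and every exploration threshold in $(0,1/4]$ (Theorem 2).
- We settle the auxiliary bound on discount factor selection [1, Corollary 1] in the same way. A descending search satisfies it (Proposition 1). Biased-TS, with uniform priors, equal initial weights and balance parameter in $(0,1)$, does not (Proposition 2).

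Section II reviews earlier work, and Section III states the model. Sections IV and V present the mechanism, and Section VI proves the upper bounds. Section VII contains the counterexamples, on which the upper bounds do not depend. Section VIII concludes.

TABLE I. SYMBOLS AND DESCRIPTION

| Notation | Description |
|---|---|
| $\mathbf x_t,\ v_t,\ p_t,\ r_t$ | feature vector, valuation, price and regret in round $t$ |
| $\boldsymbol\theta^*,\ d(t)$ | original market value vector and discount function |
| $R,\ S$ | known bounds on the norms of $\boldsymbol\theta^*$ and $\mathbf x_t$ |
| $K,\ \delta$ | resolution parameter and price margin $\delta=1/K$ |
| $\mathbf c_t,\ g_t$ | estimate of $d(t)\boldsymbol\theta^*$ and signed step size |

## II. Related Work

*Feature-based pricing* with a fixed value vector is treated by Cohen, Lobel and Paes Leme [2], whose ellipsoid method underlies Pride. Krishnamurthy et al. [3] run gradient descent on the same binary feedback. They bound the absolute loss and note that their gradient algorithm does not extend to the pricing loss. It is the closest algorithm to ours that we know. We add a price margin and unequal steps.

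*Pricing against a moving value* is studied without features by Paes Leme et al. [4]. Javanmard [5] applies projected stochastic gradient descent to drifting coefficients under random valuation noise.

The closest result is due to Feng and Rezaeimoghadam [6]. For non-negative unit features and non-negative value vectors in the unit ball with total variation at most $V$, they obtain regret $O((n^2+n^{3/2}\sqrt{TV})\log^2T)$. They use ellipsoids at several scales and two kinds of restarts. Discounting has $V\le1$, so for fixed $n$ their rate is better than both (1) and ours. It does not imply (1) in all dimensions: for $n=T^{1/3}$ and $K=T^{1/8}$, their bound exceeds $T$ while $B=o(T)$. Our argument covers every dimension and needs no volume estimates, scales or restarts.

*The ingredients of our proof* are classical. Squared distance to the target is the potential behind the relaxation method [7] and Zinkevich's analysis of projected gradient descent against a moving comparator [8]. Unequal upward and downward steps are subgradient steps for the quantile loss [9], which Gibbs and Candès [10] use online. Related convex surrogates for pricing appear in [11], [12]. Treating acceptances and rejections asymmetrically goes back at least to Kleinberg and Leighton [13], and price margins appear in [2], [4], [6]. Our contribution is to combine these so that one potential pays directly for the pricing regret.

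## III. Problem Formulation

We use the model of [1], with the notation in Table I. All norms are Euclidean.

*Definition 1:* (**Valuation model**). An instance consists of a vector $\boldsymbol\theta^*\in\mathbb R^n$ with $\|\boldsymbol\theta^*\|\le R$, a non-increasing function $d:\{1,\dots,T\}\to[0,1]$, and features $\mathbf x_t\in\mathbb R^n$ with $\|\mathbf x_t\|\le S$. The valuation in round $t$ is
$$v_t=d(t)\,\mathbf x_t^\top\boldsymbol\theta^*.$$

The broker knows $R$ and $S$, but neither $\boldsymbol\theta^*$ nor $d$. In round $t$ it sees $\mathbf x_t$, posts $p_t\ge0$, and learns only whether the price is accepted, that is, whether $p_t\le v_t$. The features may depend on the past in any way.

*Definition 2:* (**Cumulative regret**). The regret of round $t$ is $r_t=v_t-p_t\mathbb 1\{p_t\le v_t\}$, and $\mathrm{Reg}(T)=\sum_{t=1}^T r_t$.

**Normalization.** Divide the features by $S$, the vector $\boldsymbol\theta^*$ by $R$, and the prices by $RS$. This preserves every decision and divides the regret by $RS$. In the algorithm and the proofs we therefore take $R=S=1$.

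The analysis in [1] also considers the following subproblem.

*Definition 3:* (**Discount factor determination**). In each round the broker offers one of the candidates $\mu_k=k/K$, $0\le k\le K$. It earns $\mu_k$ if $\mu_k\le d(t)$, and is rejected otherwise. Regret is measured against the largest acceptable candidate of each round.

## IV. Solution Overview

Nudge keeps a single vector $\mathbf c_t$ that estimates the product $d(t)\boldsymbol\theta^*$. It never separates the two factors.

To handle the discontinuous loss, it prices a margin $\delta$ below its estimate. The rejection of a positive price then shows that the estimate was too high by more than $\delta$. A downward step of size $\delta$ reduces the squared error by at least $\delta^2$, which pays for the lost sale. After an acceptance, Nudge takes a much smaller upward step. This step reduces the squared error in proportion to the surplus left to the buyer, up to a loss of order $\delta^3$.

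To handle the moving target, it keeps $\mathbf c_t$ in the unit ball. A drop in $d$ then increases the squared error by at most twice the drop, and all the drops together amount to at most one.

## V. Online Query Pricing Mechanism

Let $\Pi(\mathbf z)=\mathbf z/\max\{1,\|\mathbf z\|\}$ be the projection onto the unit ball.

> **Algorithm 1: Nudge**
>
> **Input:** an integer $K\ge1$. Set $\delta=1/K$ and $\mathbf c_1=\mathbf 0$.
>
> For $t=1,\dots,T$:
>
> 1. Receive $\mathbf x_t$ and post $p_t=\max\{0,\ \mathbf x_t^\top\mathbf c_t-\delta\}$.
> 2. Set $g_t=\delta^2/2$ if the price is accepted, $g_t=-\delta$ if a positive price is rejected, and $g_t=0$ otherwise.
> 3. Set $\mathbf c_{t+1}=\Pi(\mathbf c_t+g_t\mathbf x_t)$.

The case $g_t=0$ occurs only for negative valuations, which Definition 1 permits. Nudge is deterministic and needs $O(n)$ time per round and $O(n)$ space, compared with $O(n^2)$ for Pride.

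The only geometric fact we need is that $\Pi$ does not increase the distance to any point $\boldsymbol\theta$ of the unit ball. Indeed, for a unit vector $\mathbf u$ and $\ell>1$,
$$\|\ell\mathbf u-\boldsymbol\theta\|^2-\|\mathbf u-\boldsymbol\theta\|^2=(\ell-1)(\ell+1-2\mathbf u^\top\boldsymbol\theta)\ge0. \tag{2}$$

## VI. Theoretical Analysis

### A. Regret Upper Bound of Discount Factor Determination

For the problem of Definition 3, [1, Corollary 1] states the bound $O(K^3\sqrt{T\ln T}+Ke^{4\sqrt{\ln T}})$. Nudge does not use this subproblem, but the folklore descending search already meets the bound.

*Proposition 1:* (**Descending search**). Start at $\mu_K$ and move down one candidate after each rejection. The regret in Definition 3 is at most $K$.

*Proof.* Since $d$ is non-increasing, a rejected candidate is never acceptable again. Every accepted offer is therefore the largest acceptable candidate. There are at most $K$ rejections, and each costs at most $1$. □

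### B. Regret Upper Bound of Nudge

*Theorem 1:* (**Regret upper bound for Nudge**). For all positive integers $n,K,T$ and every instance of Definition 1, Nudge satisfies
$$\mathrm{Reg}(T)\le RS\Big(3K^2+\frac{2T}{K}\Big).$$

*Proof.* Take $R=S=1$. For $z\ge0$ define
$$\Phi(\mathbf c,z)=\|\mathbf c-z\boldsymbol\theta^*\|^2+2z=\|\mathbf c\|^2+z^2\|\boldsymbol\theta^*\|^2+2z(1-\mathbf c^\top\boldsymbol\theta^*).$$
The first form shows that $\Phi\ge0$. The second shows that $\Phi$ is non-decreasing in $z$ when $\|\mathbf c\|\le1$. Put $d(T+1)=0$ and $\Phi_t=\Phi(\mathbf c_t,d(t))$, so that $\Phi_1\le3$. Using monotonicity, then (2), and then expanding the square, we get
$$\Phi_{t+1}\le\Phi(\mathbf c_{t+1},d(t))\le\Phi(\mathbf c_t+g_t\mathbf x_t,d(t))\le\Phi_t-G_t,$$
where $G_t=2g_t(v_t-\mathbf x_t^\top\mathbf c_t)-g_t^2$. In each of the three cases, $G_t\ge\delta^2(r_t-2\delta)$:

- *The price is accepted.* Then $v_t-\mathbf x_t^\top\mathbf c_t\ge v_t-p_t-\delta=r_t-\delta$, so $G_t\ge\delta^2(r_t-\delta-\delta^2/4)$.
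- *A positive price is rejected.* Then $v_t-\mathbf x_t^\top\mathbf c_t<-\delta$, so $G_t\ge2\delta^2-\delta^2\ge\delta^2r_t$, because $r_t=v_t\le1$.
- *The price $0$ is rejected.* Then $r_t=v_t<0=G_t$.

Summing over $t$ gives $\delta^2(\mathrm{Reg}(T)-2\delta T)\le\Phi_1-\Phi_{T+1}\le3$, which is the claim. □

*Corollary 1:* (**The bound of [1], attained by Nudge**). For all $n,K\ge1$ and $T\ge\max\{n,2\}$, Nudge has regret at most $3RS\cdot B$. With $K=\lceil T^{1/3}\rceil$, its regret is $O(RS\,T^{2/3})$ for all $n$ and $T$.

*Proof.* All terms of (1) are non-negative, and $K^2\le K^3\sqrt{T\ln T}$. The second claim follows by substitution in Theorem 1. □

The condition on $T$ is there only because of the logarithms in (1). Theorem 1 does not need it.

## VII. Worst-case Study of Pride

This section explains why the mechanism had to be replaced.

### A. Setup

We restate [1, Algorithm 2] for $n=2$ and $R=S=1$. Pride keeps an ellipsoid with center $\mathbf c$ and shape matrix $\mathbf A$, initially $\mathbf 0$ and the identity. It has two thresholds $\varepsilon_1,\varepsilon_2$. Given a feature $\mathbf x$, put
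$$m=\mathbf x^\top\mathbf c,\qquad s=\sqrt{\mathbf x^\top\mathbf A\mathbf x},\qquad \mathbf h=\mathbf A\mathbf x/s.$$
If $2s>\varepsilon_1$, Pride *explores* with base price $\max\{0,m\}$. Otherwise it *exploits* with base price $\max\{0,m-s\}$. The posted price $p$ is the base price times a factor in $[0,1]$. The factor is $1$ while $t\le\varepsilon_2T$, and is chosen by Biased-TS afterwards.

Below, the sign $\pm$ is $+$ for an acceptance and $-$ for a rejection. Let $\sigma=\pm(p-m)/s$ and $\rho=\frac23(1-\sigma)$. The ellipsoid changes only in exploration rounds with $-\frac12\le\sigma\le1$. In those rounds, lines 16 and 18 of the algorithm can be rearranged as
$$\mathbf c'=\mathbf c\pm(1-\rho)\mathbf h,\qquad \mathbf A'=\tfrac43(1-\sigma^2)(\mathbf A-\mathbf h\mathbf h^\top)+\rho^2\mathbf h\mathbf h^\top. \tag{3}$$
We have $\mathbf x^\top\mathbf h=s$ and $(\mathbf A-\mathbf h\mathbf h^\top)\mathbf x=\mathbf 0$. So if $\sigma<1$ and the same feature arrives again, then
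$$m'=m\pm(1-\rho)s,\qquad s'=\rho s,\qquad \mathbf h'=\rho\mathbf h. \tag{4}$$

A *central cut* is an update with $p=m$, so that $\sigma=0$ and $\rho=2/3$. Let $a=(2/3)^4=16/81$, and note that $(4/3)^4=81a^2$. By (3) and (4), four consecutive central cuts with the same feature and the same answer have prices $m\pm(1-(2/3)^j)s$ for $j=0,1,2,3$. Their combined effect is
$$\mathbf c\mapsto\mathbf c\pm(1-a)\mathbf h,\qquad \mathbf A\mapsto a^2(81\mathbf A-80\,\mathbf h\mathbf h^\top). \tag{5}$$

Biased-TS [1, Algorithm 1] has parameters $\gamma\in[0,1]$ and $\lambda\ge1$. It first offers $\mu_0,\dots,\mu_K$ in this order. Afterwards it draws independent samples $\vartheta_k\sim\mathrm{Beta}(\alpha_k,\beta_k)$ and selects the candidate that maximizes
$$(1-\gamma)\frac{w_k}{\sum_i w_i}+\gamma\vartheta_k.$$
An acceptance of $\mu_k$ adds $1$ to $w_k$ and adds $\lambda^i$ to $\alpha_i$ for each $i\le k$. The $\beta_i$ change only on rejections.

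### B. Regret Lower Bound of Pride

Fu et al. observe that the ellipsoid may lose the market value vector, and [6] describes a related failure of localization. The instance below makes Pride *underestimate* a query. A factor in $[0,1]$ cannot correct such an error, and the regret decomposition in [1, Eq. (9)] does not account for it.

*Theorem 2:* (**Linear regret of Pride**). There is an absolute constant $K_0$ such that the following holds. Let $n=2$, $R=S=1$, $0<\varepsilon_1\le1/4$ and $T>K+8$. Suppose that either

- (a) $\varepsilon_2T\ge8$, and the later factors are chosen in $[0,1]$ by any rule; or
- (b) $\varepsilon_2T<8$, $K\ge K_0$, and the later factors are chosen by Biased-TS with any $\gamma$ and $\lambda$.

Then there is an instance, fixed in advance and with non-negative features and market value, on which every run of Pride has
$$\mathrm{Reg}(T)\ge\frac{T-K-8}{20}.$$

*Proof.* (a) Take $\boldsymbol\theta^*=(4/5,3/5)$ and the following queries.

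| Rounds | Feature | $d(t)$ | $v_t$ |
|---|---|---|---|
| $1$ to $4$ | $\mathbf e_1=(1,0)$ | $1$ | $0.8$ |
| $5$ to $8$ | $(15/16,\ 1/4)$ | $0.45$ | $0.405$ |
| $9$ to $T$ | $\mathbf y=(4/5,\ 2/5)$ | $0.45$ | $0.396$ |

*Rounds 1 to 4.* Here $2s\ge16/27>1/4$, so Pride explores. It posts $0,\frac13,\frac59,\frac{19}{27}$, and all four prices are accepted. By (5),
$$\mathbf c_5=(1-a)\mathbf e_1,\qquad \mathbf A_5=a^2\,\mathrm{diag}(1,81).$$

*Rounds 5 to 8.* In round 5,
$$m=\tfrac{325}{432},\qquad s=\tfrac{13}{27},\qquad \mathbf h=\tfrac a{13}(5,108).$$
Along four central rejections, the smallest value of $2s$ is $2\cdot\frac8{27}\cdot\frac{13}{27}>\frac14$. The smallest price is $\frac{325}{432}-\frac{19}{27}\cdot\frac{13}{27}>0.41$. So Pride does explore, and is rejected, in all four rounds. By (5),
$$\mathbf c_9=(1-a)(\mathbf e_1-\mathbf h),\qquad \mathbf A_9=a^2(81\mathbf A_5-80\,\mathbf h\mathbf h^\top).$$

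*Rounds 9 to $T$.* We have $\mathbf y^\top\mathbf h=\frac{236}{65}a$ and $\mathbf y^\top\mathbf A_5\mathbf y=\frac{68}5a^2$. Hence in round 9,
$$m=\tfrac{436}{6561},\qquad s^2=a^4\Big(81\cdot\tfrac{68}5-80\big(\tfrac{236}{65}\big)^2\Big)\in(47a^4,\,49a^4).$$
Since $7a^2=\frac{1792}{6561}$, it follows that
$$m>0,\qquad s>0,\qquad m+s<0.34. \tag{6}$$

Whenever (6) holds, the posted price is at most $m<0.34$. It is therefore accepted, with regret above $0.396-0.34>1/20$. If the ellipsoid changes, then $\sigma\in[-\frac12,0]$ and $\rho\in[\frac23,1]$. By (4), $m$ does not decrease, $s$ stays positive, and $m+s$ is unchanged. So (6) holds in every later round. The first eight rounds have non-negative regret, and thus $\mathrm{Reg}(T)\ge(T-8)/20$.

(b) The last eight initialization rounds of Biased-TS occur at predetermined times and end by round $K+8$. Their factors lie in $[1-7/K,1]$. Place the first eight queries of (a), with their values of $d$, in these rounds, and use $\mathbf y$ with $d=0.45$ afterwards. In all earlier rounds, use the feature $(\varepsilon_1/2)\mathbf e_1$ with $d=1$. Those rounds have $2s=\varepsilon_1$, so they leave the ellipsoid unchanged, and their regret is non-negative.

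When the eight factors equal $1$, the computation in (a) gives the strict conditions $2s>1/4$, $p_t\ne v_t$ and $-\frac12<\sigma<1$ in each of the eight rounds. It ends with the strict inequalities (6). The price and the update (3) are continuous in the state and the factor. Hence, for all factors in some neighborhood of $(1,\dots,1)$, the same branches are taken and (6) still holds. This neighborhood does not depend on any parameter, and it contains $[1-7/K,1]^8$ once $K\ge K_0$. As in (a), every subsequent round has regret above $1/20$. □

Now take $K=\lceil T^{1/8}\rceil$ and $0<\varepsilon_1=O(1/T)$, the order prescribed in [1] for $n=2$. Then $B=O(T^{7/8}\sqrt{\ln T})$, whereas Pride has regret at least $(1-o(1))T/20$ for every choice of $\varepsilon_2$, $\gamma$ and $\lambda$. So [1, Corollary 2] fails with a constant independent of $K$.

The proof of [1, Lemma 2] assumes that the factors used during exploration are close enough to $1$. Adding this hypothesis does not rescue the theorem. Take $\varepsilon_2T=80\ln(60/\varepsilon_1)$, the largest value allowed in the proof of [1, Corollary 2]. In instance (a), exploration then ends within $9+\log_{3/2}(1/\varepsilon_1)<\varepsilon_2T$ rounds. Every exploration round therefore has factor $1$ and makes a central cut.

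### C. Regret Lower Bound of Biased-TS

*Proposition 2:* (**Linear regret of Biased-TS**). Fix $K\ge1$, $0<\gamma<1$ and $\lambda\ge1$. Start Biased-TS with equal weights and $\mathrm{Beta}(1,1)$ priors. For $d\equiv1$, its expected regret in Definition 3 is at least $\eta(T-K-1)$, where $\eta>0$ does not depend on $T$.

*Proof.* Every offer is accepted. After initialization the weights are equal, with some sum $W>0$. Let $q_j$ be the probability that the next choice is not $\mu_0$, given that the first $j$ choices after initialization were all $\mu_0$.

In that state, the weight ratio of $\mu_0$ exceeds every other by $j/(W+j)$. Also $\vartheta_0\sim\mathrm{Beta}(\alpha_0,1)$ with $\alpha_0\ge j$. Each $q_j$ is less than $1$, because $\vartheta_0$ is the largest sample with positive probability. For $j\ge W$, the lead in weight ratio is at least $1/2$, so another candidate can win only if
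$$\vartheta_0\le z:=\max\Big\{0,\ 1-\frac{1-\gamma}{2\gamma}\Big\}<1.$$
This event has probability $z^{\alpha_0}\le z^j$. Therefore $\sum_jq_j<\infty$, and $\eta=\prod_{j\ge0}(1-q_j)>0$. With probability at least $\eta$, the algorithm offers $\mu_0=0$ in every round after initialization and loses $1$ each time. □

These are worst-case statements, and Theorem 2 uses a sudden drop in $d$. They do not contradict the experiments in [1]. We make no empirical comparison between the two mechanisms.

## VIII. Conclusion

For bounded features and market value and any non-increasing discount in $[0,1]$, the regret bound stated in [1] is attainable, although Pride does not attain it with a constant independent of $K$. A fixed price margin, two step sizes and a projection give regret at most $RS(3K^2+2T/K)$ in every dimension. The proof consists of one potential, a three-case inequality and a telescoping sum.
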